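# MESH DEPENDENCE OF THE LEVEL OF VARIATIONAL SUFFICIENCY FOR FREE-ELECTRON COMPRESSED MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of the Riemannian augmented Lagrangian method (RALM) requires a penalty above the level at which manifold variational sufficiency holds. We study this level for periodic free-electron compressed modes, with $r\ge2$ modes, $n$ grid points per direction and continuum sparsity weight $\beta$. For fixed dimension and $r$, and bounded $\beta$, the level at every stationary point of bounded energy is at least $\beta(cn-1)$, for every multiplier and retraction. Below this bound, no bounded-energy local minimizer of an RALM subproblem has a residual smaller than a mesh-independent amount. The order $\beta n$ is attained at local minimizers with three modes in dimension one. In dimension one with $\beta\ge4\pi^2r^{5/2}$, we prove that every global minimizer satisfies the manifold strong second-order sufficient condition, which confirms a conjecture of Zhou, Ding and Zhang in this range. There we also determine the level asymptotically as the width $t$ of a mode, measured in grid cells, grows. It oscillates between $\frac43n^2$ and $\frac{60}{\pi^2}tn^2$ according to the fractional part of $t$.

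**Key words.** compressed modes, Stiefel manifold, strong variational sufficiency, augmented Lagrangian method, lower bounds

**MSC codes.** 90C30, 90C46, 49J52, 65K05

## 1. Introduction

We consider the compressed modes problem [9] for a free electron on a periodic grid:

$$
\begin{array}{ll}\min & f(X)+\theta(X):=\tfrac12\langle X,AX\rangle+\mu\|X\|_1\\ \text{s.t.} & X\in \operatorname{St}(N,r)=\{X\in\mathbb R^{N\times r}: X^\top X=I\}.\end{array}\tag{1.1}
$$

Here $\mu>0$, $n\ge3$, $N=n^d\ge r$, and the rows of $X$ are indexed by $(\mathbb Z/n\mathbb Z)^d$. With $T_a$ the shift in direction $a$,

$$A=n^2K,\qquad K=\sum_{a=1}^d(2I-T_a-T_a^{-1}).$$

Thus $A/2$ discretizes $-\frac12\Delta$ on the unit torus. A torus of side $L$ reduces to this case after multiplying $\mu$ and all penalties by $L^2$. The weight of the $L^1$ norm in the underlying continuous problem is

$$\beta:=\mu\, n^{d/2}.$$

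The augmented Lagrangian of (1.1) is

$$l^\rho(X,Y)=\min_W\Big\{f(X)+\theta(W)+\langle Y,X-W\rangle+\frac\rho2\|X-W\|^2\Big\}.\tag{1.2}$$

The Riemannian augmented Lagrangian method (RALM) [5, 14], with exactly solved subproblems, is the iteration

$$
\begin{cases}X^{k+1}\text{ is a local minimizer of } l^{\rho_k}(\cdot,Y^k)\text{ on }\operatorname{St}(N,r),\\ Y^{k+1}=Y^k+\tilde\rho_k\nabla_Yl^{\rho_k}(X^{k+1},Y^k),\end{cases}\tag{1.3}
$$

where $0<\tilde\rho_0\le\tilde\rho_k\le\rho_k$.

Zhou, Ding and Zhang [15] extended Rockafellar's variational sufficiency [10, 11] to manifolds. They used it to obtain local linear convergence of the RALM without uniqueness of the multiplier. Their condition holds at a *level* $\bar\rho$, and their convergence theorems require $\rho_k>\bar\rho$. For (1.1), its strong version holds at some level exactly when the manifold strong second-order sufficient condition (M-SSOSC) holds. On the evidence of computed eigenvalues (see also [14]), they conjecture the M-SSOSC for the one-dimensional free-electron model, and they treat an example with $n=4$, $r=2$ [15, Section 7.2]. This leaves two questions. Does the condition hold on fine grids? Can the theory be made uniform in the mesh?

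We know of no earlier answer to either. Anitescu [1] constructed a degenerate nonlinear program for which no augmented Lagrangian is locally convex. That obstruction differs from the one found here, which is present even under the M-SSOSC and strict complementarity. The recent work of Chen and Huang [4] analyzes the failure of transversality for sparse Stiefel problems, including compressed modes, but takes second-order sufficiency as a hypothesis for its local rate.

We answer the second question negatively. Fix $d\ge1$, $r\ge2$, and upper bounds for $\beta$ and $f(X)$. We show that every local minimizer $X$ of $l^\rho(\cdot,Y)$ within these bounds satisfies, for arbitrary $Y$,

$$1+\rho/\beta\ \ge\ c\min\big\{n,\ \|\nabla_Yl^\rho(X,Y)\|^{-1/3}\big\}.\tag{1.4}$$

Hence no choice of multiplier, retraction or dual update makes a fixed penalty work on all grids. For $d=1$ and $r=3$ we construct local minimizers whose level is $O(\beta n)$, so the order in $n$ cannot be improved in general.

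We answer the first question positively at all global minimizers when $d=1$, $r\ge2$ and $\beta\ge4\pi^2r^{5/2}$. For fixed $\mu$ and $r$, this covers all sufficiently large $n$. In this range the modes are separated, and as their width $t$ in grid cells grows, the level equals

$$\big(1+O(1/t)\big)\,\frac{4n^2}{\delta(2+\delta)}.\tag{1.5}$$

Here $\delta\in(0,1)$ is congruent to $t+O(1/t)$ modulo one, and its smallest value is asymptotic to $\pi^2/(30t)$.

Several ideas come from elsewhere. Testing a second variation with a derivative of the solution is the device of Casten and Holland [3] and Matano [8]. The continuous profile $1+\cos$ and its disjoint translates appear in [9], and this profile is the one-dimensional extremal of Nash's inequality [2]. The pinning of a translation mode by a lattice is well studied for discrete nonlinear Schrödinger equations [6]. Nondegeneracy of one mode on its support is related to a theorem of Wang and Xia [13] on local nonglobal minimizers of trust-region subproblems; see [12] for such a connection in sparse principal component analysis.

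Section 2 expresses the level through quadratic forms. Section 3 proves (1.4) and its sharpness in $n$. Section 4 establishes the M-SSOSC for separated modes, and Section 5 proves (1.5). Section 6 lists what remains open.

## 2. Preliminaries and notations

The norm $\|\cdot\|$ is the Frobenius norm. The tangent space $T_X$ consists of all $\xi$ with $X^\top\xi$ skew. We write $Z(W)$ for the set of zero entries of $W$, and $P_Z$ for the coordinate projection onto a set $Z$ of entries. For a symmetric $r\times r$ matrix $S$, put

$$Q_S(\xi)=\langle\xi,A\xi-\xi S\rangle .$$

A *multiplier* at $\bar X$ is a matrix $\bar Y\in\partial\theta(\bar X)$ with $A\bar X+\bar Y=\bar XS$ for some symmetric $S$. If one exists, $\bar X$ is *stationary*, and $Q_S$ is the Riemannian Hessian of the Lagrangian. The multiplier is *strictly complementary* if $|\bar Y_{ij}|<\mu$ on $Z(\bar X)$. The M-SSOSC requires $Q_S(\xi)>0$ for every nonzero $\xi\in T_{\bar X}$ that vanishes wherever $|\bar Y_{ij}|<\mu$.

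We use the following characterization [15, Proposition 4.2], which rests on [10]. Manifold (strong) variational sufficiency holds at $(\bar X,\bar Y)$ at level $\rho$ under a retraction $R$ if and only if the functions $\xi\mapsto l^\rho(R_{\bar X}(\xi),Y)$, for $Y$ near $\bar Y$, are (uniformly strongly) convex on a common neighborhood of $0$.

**Definition 2.1.** *A triple $(X,W,Y)$ with $X\in\operatorname{St}(N,r)$ and $Y\in\partial\theta(W)$ is $\rho$-stable if $AX+Y=XS$ for a symmetric $S$ and*

$$Q_S(\xi)+\rho\|P_{Z(W)}\xi\|^2\ge0\qquad\forall\,\xi\in T_X.\tag{2.1}$$

*For a stationary point $\bar X$, let $\underline\rho(\bar X)$ be the infimum of the $\rho>0$ such that $(\bar X,\bar X,\bar Y)$ is $\rho$-stable for some $\bar Y$. Let $\overline\rho(\bar X)$ be the infimum of the levels of manifold strong variational sufficiency at $\bar X$, over all multipliers and retractions.*

**Lemma 2.2.** *Let $X$ be a local minimizer of $l^\rho(\cdot,Y)$ on $\operatorname{St}(N,r)$. Let $W$ attain the minimum in (1.2), and put $Y^+=Y+\rho(X-W)$. Then $(X,W,Y^+)$ is $\rho$-stable and $\nabla_Yl^\rho(X,Y)=X-W$.*

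*Proof.* The gradient formula and $Y^+\in\partial\theta(W)$ are standard properties of the Moreau envelope. Let $Z=Z(W)$ and $X'=X+\Delta$ with $\Delta$ small. Inserting $W+(I-P_Z)\Delta$ in (1.2) gives

$$l^\rho(X',Y)-l^\rho(X,Y)\le\langle AX+Y^+,\Delta\rangle+\tfrac12\langle\Delta,A\Delta\rangle+\tfrac\rho2\|P_Z\Delta\|^2.\tag{2.2}$$

The right side is smooth and has a local minimum on the manifold at $X$. Hence $AX+Y^+=XS$ with $S$ symmetric. For feasible $X'$ we have $\langle XS,\Delta\rangle=-\frac12\langle\Delta,\Delta S\rangle$, so the right side equals $\frac12(Q_S(\Delta)+\rho\|P_Z\Delta\|^2)$. Letting $X'$ approach $X$ along a curve with velocity $\xi$ proves (2.1). ∎

**Proposition 2.3.** *The following statements hold.*

(i) *If manifold variational sufficiency holds at $\bar X$ at level $\rho$ for some multiplier and retraction, then $\rho\ge\underline\rho(\bar X)$. In particular, $\underline\rho\le\overline\rho$.*

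(ii) *If $\bar Y$ is strictly complementary and $Q_S+\rho\|P_{Z(\bar X)}\cdot\|^2$ is positive definite on $T_{\bar X}$, then $\overline\rho(\bar X)\le\rho$.*

(iii) *If the iterates (1.3) converge to $(\bar X,\bar Y)$ and $\rho_k\le\rho$ for all $k$, then $\bar X$ is stationary and $\rho\ge\underline\rho(\bar X)$.*

*Proof.* (i) The pullback of $l^\rho(\cdot,\bar Y)$ is convex near $0$ and has zero gradient there. Lemma 2.2 applies with $W=\bar X$ and $Y^+=\bar Y$.

(ii) No entry of $\bar X+\bar Y/\rho$ has modulus $\mu/\rho$. Thus $l^\rho$ is a polynomial near $(\bar X,\bar Y)$, and (2.2) is an equality. The Hessian of the pullback at $0$ is the given form, and it remains positive definite at nearby $(\xi,Y)$.

(iii) Consider the triples $(X^{k+1},W^{k+1},Y^{k,+})$ from Lemma 2.2. Since $Y^{k+1}-Y^k\to0$, they converge to $(\bar X,\bar X,\bar Y)$. Eventually $Z(W^{k+1})\subseteq Z(\bar X)$, so the conditions of Definition 2.1 pass to the limit. ∎

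## 3. A lower bound from translation invariance

We identify the grid with $(n^{-1}\mathbb Z/\mathbb Z)^d$ and use the normalized inner product $(u,v)=N^{-1}\langle u,v\rangle$. The corresponding norms are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$, and $\hat u(k)=N^{-1}\sum_xu(x)e^{-2\pi\mathrm ik\cdot x}$. For a $\rho$-stable triple set $(\Psi,V,U)=\sqrt N(X,W,Y)$. The columns $\psi_j$ of $\Psi$ are then orthonormal for $(\cdot,\cdot)$, and

$$A\Psi+U=\Psi S,\qquad U\in\beta\,\partial\|V\|_1,\qquad \varepsilon:=\|X-W\|=|\Psi-V|_2.\tag{3.1}$$

### 3.1. The penalty and the residual

Fix $d\ge1$, $r\ge2$ and $\beta_0,E>0$. Throughout this subsection,

$$0<\beta\le\beta_0,\qquad f(X)\le E,\tag{3.2}$$

and all constants depend only on $d,r,\beta_0,E$. Global minimizers satisfy such an energy bound uniformly in $n$, by comparison with the first $r$ eigenvectors of $A$.

**Lemma 3.1.** *Under (3.1) and (3.2), the quantities $\|S\|$, $|A\Psi|_2$, $|\Psi|_\infty$ and $n|(T_a-I)\Psi|_\infty$ are bounded by a constant.*

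*Proof.* The first two bounds follow from $S_{ij}=(\psi_i,A\psi_j)+(\psi_i,u_j)$ and (3.1).

The operator $e^{-\tau A}$ is convolution with a product of $d$ probability vectors. Each is the periodization of the heat kernel $e^{-2n^2\tau}I_{|i|}(2n^2\tau)$ on $\mathbb Z$, where $I_k$ is the modified Bessel function. This kernel decreases in $|i|$ and has maximum $O(1/(n\sqrt\tau))$. Its total variation is therefore of the same order, and periodization does not increase total variation. Hence, for $\tau\le1$,

$$|e^{-\tau A}u|_\infty\le C\tau^{-d/2}|u|_1,\qquad n|(T_a-I)e^{-\tau A}u|_\infty\le C\tau^{-1/2}|u|_\infty .$$

Now use the identity

$$\Psi=e^{-\tau A}\Psi+\int_0^\tau e^{-sA}(\Psi S-U)\,ds .$$

For a small fixed $\tau$ it gives $|\Psi|_\infty\le C+\frac12|\Psi|_\infty$. Applying $n(T_a-I)$ to the same identity gives the last bound. ∎

The next lemma says that $U$ is correlated with $\Psi$ at some low nonzero frequency. It is the only step in the lower bound that uses $r\ge2$. Put

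$$\gamma(k)=\beta^{-1}\operatorname{Re}\sum_{j}\hat\psi_j(k)\overline{\hat u_j(k)} .$$

**Lemma 3.2.** *There is a constant $M\ge1$ with the following property. If (3.1) and (3.2) hold with $n\ge M$ and $\varepsilon\le1/M$, then $|\gamma(k)|\ge1/M$ for some $k\in\mathbb Z^d$ with $0<|k|\le M$.*

*Proof.* Otherwise, take counterexamples with $M\to\infty$ and regard them as step functions on the torus. By Lemma 3.1, along a subsequence $\Psi$ converges uniformly, $S$ and $\beta$ converge, and $U/\beta$ converges weakly-$*$ to some $\chi$ with $|\chi|_\infty\le1$. We keep the names $\Psi,S$ for the limits. The limiting columns are orthonormal.

Since $V\to\Psi$ in $L^2$ and $(u_j,v_j)=\beta|v_j|_1$, we have $\int\chi_j\psi_j=\int|\psi_j|$. The limit of $\gamma(k)$ is zero for every $k\ne0$, so Parseval's identity gives

$$\sum_j\int|\psi_j|=\sum_j\Big(\int\chi_j\Big)\Big(\int\psi_j\Big).$$

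This forces each $\chi_j$ to be a constant $\pm1$ and each $\psi_j$ to have one sign. The limit of (3.1) now reads $\hat\Psi(k)(4\pi^2|k|^2I-S)=0$ for $k\neq0$. Thus $\psi_1$ and $\psi_2$ are nonzero trigonometric polynomials, each of one sign. Such functions cannot be orthogonal. ∎

**Theorem 3.3.** *Let $d\ge1$ and $r\ge2$. There is $c=c(d,r,\beta_0,E)>0$ such that every $\rho$-stable triple satisfying (3.2) obeys*

$$1+\rho/\beta\ge c\min\{n,\ \|X-W\|^{-1/3}\},$$

*where $0^{-1/3}=\infty$.*

*Proof.* Put $R=1+\rho/\beta$. Let $s$ be the least positive multiple of $1/n$ with $s^3\ge\varepsilon$. Since $s\le2\max\{1/n,\varepsilon^{1/3}\}$, it suffices to bound $Rs$ below by a positive constant. We may assume $s\le1/(4M)$. Then $n\ge4M$ and Lemma 3.2 provides a frequency $k$. Choose a direction $a$ with $k_a\ne0$.

*Step 1: test directions.* Let $B'$ be a real skew matrix that commutes with all shifts. Then $B'\Psi$ is tangent, and (3.1) gives $AB'\Psi-B'\Psi S=-B'U$. Hence (2.1) yields

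$$0\le-(B'\Psi,B'U)+\rho|P_ZB'\Psi|_2^2,\qquad Z=Z(V).\tag{3.3}$$

We take $B'=D+\tau B$ with $\tau\in\mathbb R$. Here $D=(T_a^{ns}-T_a^{-ns})/(2s)$, and $B$ is the Fourier multiplier equal to $\pm\mathrm i$ at the frequencies $\pm k$ and to zero elsewhere. Since $|k_a|s\le\frac14$,

$$\big|(D\Psi,BU)+(B\Psi,DU)\big|=4\beta|\gamma(k)|\,\frac{|\sin2\pi k_as|}{s}\ge\frac{16\beta}M .$$

For the appropriate sign of $\tau$, (3.3) therefore implies

$$0\le-(D\Psi,DU)+2\rho|P_ZD\Psi|_2^2-\frac{16\beta}M|\tau|+C\beta R\tau^2.\tag{3.4}$$

*Step 2: the first two terms.* By monotonicity of the subdifferential, the entrywise product $DV\cdot DU$ is nonnegative. Put $e=\Psi-V$. As $|DU|_\infty\le\beta/s$ and $|e|_1\le\sqrt r\,s^3$,

$$-(D\Psi,DU)\le-(DV,DU)+C\beta s.\tag{3.5}$$

Fix an entry in $Z$. Subscripts $0,+,-$ denote values at that entry and at its translates by $\pm s$ in direction $a$, so that $v_0=0$. Set

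$$\tilde e=\frac{|e_+|+2|e_0|+|e_-|}{2s},\qquad b=\frac{|\psi_+-2\psi_0+\psi_-|}{2s}.$$

If $v_+v_-<0$, then $|DU|=\beta/s$ at this entry, and $|D\Psi|\le(s/\beta)DV\cdot DU+\tilde e$. If $v_+v_-\ge0$, then $|v_+-v_-|\le|v_+-2v_0+v_-|$, and $|D\Psi|\le b+2\tilde e$. Multiply by $|D\Psi|$, which is bounded by Lemma 3.1. In the second case also use $b|D\Psi|\le\frac12(b^2+|D\Psi|^2)$. In both cases we obtain

$$|D\Psi|^2\le C_1(s/\beta)\,DV\cdot DU+b^2+C\tilde e .$$

The inequality $|\sin ju|\le j|\sin u|$ for positive integers $j$, applied to Fourier symbols, gives $|b|_2\le\frac s2|A\Psi|_2$. Summing over $Z$,

$$|P_ZD\Psi|_2^2\le C_1(s/\beta)(DV,DU)+Cs^2.\tag{3.6}$$

*Step 3: conclusion.* If $2C_1Rs>1$, we are done. Otherwise, (3.5) and (3.6) bound the first two terms of (3.4) by $C\beta s$. Then

$$0\le Cs-16|\tau|/M+CR\tau^2$$

for every value of $|\tau|$. Minimizing over $|\tau|$ bounds $Rs$ from below. ∎

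**Corollary 3.4.** *Let $d$, $r$ and $c$ be as in Theorem 3.3.*

(i) *Every stationary point satisfying (3.2) has $\underline\rho\ge\beta(cn-1)$.*

(ii) *Let $\rho<\beta(cn-1)$ and let $Y$ be arbitrary. Every local minimizer $X$ of $l^\rho(\cdot,Y)$ satisfying (3.2) has*

$$\|\nabla_Yl^\rho(X,Y)\|\ge c^3(1+\rho/\beta)^{-3}.$$

*Proof.* For (i), take $W=X$ in Theorem 3.3. For (ii), combine the theorem with Lemma 2.2. ∎

### 3.2. Sharpness of the order $\beta n$

**Theorem 3.5.** *Let $d=1$ and $r=3$. There are absolute constants $C,\beta_1>0$ with the following property. For each $\beta_*\in(0,\beta_1]$ and all sufficiently large $n$ divisible by $3$, there is $\beta\in[\beta_*,3\beta_*]$ for which (1.1) has a strict local minimizer $\bar X$ with $f(\bar X)\le C$ and $\overline\rho(\bar X)\le C\beta n$.*

*Proof.* The eigenvalues of $A$ are $a_k=4n^2\sin^2(\pi k/n)$ for $-n/2<k\le n/2$, and $16k^2\le a_k\le4\pi^2k^2$. For a grid point $z$ near $\frac13$, let $\chi(x)=\operatorname{sgn}(z-|x|)$ for $|x|\le\frac12$. Summation by parts gives $|\hat\chi(k)|\le1/|k|$ for $k\ne0$.

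*Step 1: solving the equation.* We seek an even function $\psi$ and put $\psi_j=\psi(\cdot-j/3)$ and $u_j=\beta\chi(\cdot-j/3)$ for $j\in\mathbb Z/3\mathbb Z$. Let $S$ be a symmetric circulant with eigenvalues $s_0$ and $s_1=s_{-1}$. Write $[k]\in\{-1,0,1\}$ for the residue of $k$ modulo $3$. Orthonormality and the equation $A\Psi+U=\Psi S$ become

$$\sum_{[k]=j}\hat\psi(k)^2=\tfrac13,\qquad (a_k-s_{[k]})\hat\psi(k)=-\beta\hat\chi(k).$$

For $j=0,1$, take $b_j=\hat\psi(j)\in[\frac12,1]$ as the unknown. It determines $s_j=a_j+\beta\hat\chi(j)/b_j$, and then the other coefficients in its class, because $a_k-a_{[k]}\ge6k^2$ for $|k|\ge2$. The normalization reads $b_j^2+O(\beta^2)=\frac13$, and its left side has derivative $2b_j+O(\beta^3)$. For small $\beta$ it thus has a unique solution, which is continuous in $\beta$. Uniformly in $n$ and $z$,

$$\psi=\psi^0+\beta\phi+O(\beta^2),\qquad \psi^0(x)=\frac{1+2\cos2\pi x}{\sqrt3},\qquad\phi(x)=-\sum_{|k|\ge2}\frac{\hat\chi(k)\cos2\pi kx}{a_k-a_{[k]}} .$$

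Since $|\hat\psi(k)|\le C\beta|k|^{-3}$ for $|k|\ge2$, the Lipschitz constant of $\psi-\psi^0$ is $O(\beta)$, and the energy is bounded.

*Step 2: placing the zero on the grid.* As $n\to\infty$ and $z\to\frac13$, we have $\hat\chi(k)\to\sin(2\pi k/3)/(\pi k)$. By dominated convergence,

$$\phi(z)\to\sum_{k\ge2}\frac{\sin(2\pi k/3)}{4\pi^3k(k^2-1)}=-\frac{\sqrt3}{8\pi^3}\Big(\frac16-\frac1{60}+\frac1{120}-\cdots\Big)=:-\phi_*<0 .$$

The only zeros of $\psi^0$ are $\pm\frac13$, and its derivative at $\frac13$ is $-2\pi$. Let $z$ be a grid point nearest to $\frac13-\beta_*\phi_*/\pi$. Uniformly for $\beta\in[\beta_*,3\beta_*]$,

$$\psi(z)=(2\beta_*-\beta)\phi_*+o(\beta_*)\qquad\text{as }\beta_*\to0,\ n\beta_*\to\infty .$$

Hence $\psi(z)=0$ for some $\beta$ in this interval. The uniform and Lipschitz bounds on $\psi-\psi^0$ then give $\operatorname{sgn}\psi=\chi$. So $\bar X=\Psi/\sqrt n$ is stationary. Its zero set $Z$ consists of the points $j/3\pm z$ in column $j$, and the multiplier vanishes there.

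*Step 3: the level.* Write a tangent vector as $\xi=\Psi\Omega+\eta$, with $\Omega$ skew and $\Psi^\top\eta=0$. We have $A\Psi\Omega-\Psi\Omega S=\Psi(S\Omega-\Omega S)-U\Omega$ and $\langle\Omega,S\Omega-\Omega S\rangle=0$. Therefore

$$(\xi,A\xi-\xi S)\ge(\eta,A\eta-\eta S)-C\beta(\|\Omega\|^2+|\eta|_2^2).$$

Put $|\eta|_*^2=(\eta,(A+I)\eta)$. The three translates of $\psi^0$ span the frequencies $|k|\le1$, so the component of $\eta$ at these frequencies is $O(\beta)|\eta|_2$. Also $S\preceq40I$ for small $\beta$, whereas $a_k\ge64$ for $|k|\ge2$. It follows that $(\eta,A\eta-\eta S)\ge c|\eta|_*^2$.

Next, $|\eta|_\infty\le C|\eta|_*$, because $\sum_k(1+a_k)^{-1}$ is bounded. The value $\psi_i(j/3\pm z)$ is $\sqrt3+O(\beta)$ if $i=j\pm1$, and is $O(\beta)$ otherwise. Thus

$$n|P_Z\xi|_2^2=\sum_{j,\pm}\xi_j(j/3\pm z)^2\ge\|\Omega\|^2-C|\eta|_*^2 .$$

For $\rho=C_2\beta n$ we obtain

$$(\xi,A\xi-\xi S)+\rho|P_Z\xi|_2^2\ge(C_2-C)\beta\|\Omega\|^2+\big(c-C(1+C_2)\beta\big)|\eta|_*^2 .$$

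Choose $C_2>C$ and then $\beta_1$ small. The form is positive definite, so Proposition 2.3(ii) applies. Finally, $\bar X$ is a strict local minimizer of (1.1), since $f+\theta\ge l^\rho(\cdot,\bar Y)$ with equality at $\bar X$. ∎

## 4. Strong variational sufficiency for separated modes

In this section and the next we assume

$$d=1,\qquad r\ge2,\qquad\beta\ge4\pi^2r^{5/2}.\tag{4.1}$$

The last inequality is equivalent to $n\ge16\pi^4r^5/\mu^2$. After division by $n^2$, the objective of (1.1) is the sum over the columns of

$$F(x)=\tfrac12\langle x,Kx\rangle+\nu\|x\|_1,\qquad\nu=\mu/n^2=\beta n^{-5/2}.$$

A global minimizer of $F$ on the unit sphere will be called a *ground state*. It satisfies $Kx+y=\lambda x$ with $y\in\nu\partial\|x\|_1$ and $\lambda=\langle x,Kx\rangle+\nu\|x\|_1$.

We write $K_J$ for the principal submatrix of $K$ on $J$. On the arc $\{1,\dots,p-1\}$ with $p\le n$, its eigenvalues are $\kappa_j=2-2\cos(\pi j/p)$. The unit eigenvectors are $v_j(i)=\sqrt{2/p}\,\sin(\pi ji/p)$, for $1\le j<p$.

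**Lemma 4.1.** *Assume (4.1). Up to sign and translation, a ground state $x$ is positive on $I=\{1,\dots,m\}$ and zero elsewhere. Put $p=m+1$ and $G=K_I-\lambda$.*

(i) *Either $m=1$ or $m<n/r$.*

(ii) *$|y_i|<\nu$ for $i\notin I$.*

(iii) *If $m\ge2$, then $\kappa_1<\lambda<\kappa_2$, the matrix $G$ is positive definite on $x^\perp\subset\mathbb R^I$, and*

$$\langle\zeta,G\zeta\rangle\ge-\tfrac53\lambda\langle x,\zeta\rangle^2\qquad\forall\,\zeta\in\mathbb R^I.\tag{4.2}$$

*Proof.* Let $u,v$ be orthonormal with $\langle u,Kv\rangle=0$, $\mathbf 1^\top u>0$ and $\mathbf 1^\top v\ge0$. Wherever $x(\tau)=\sqrt{1-\tau}\,u+\sqrt\tau\,v$ is nonnegative,

$$F(x(\tau))=\tfrac{1-\tau}2\langle u,Ku\rangle+\tfrac\tau2\langle v,Kv\rangle+\nu\sqrt{1-\tau}\,\mathbf 1^\top u+\nu\sqrt\tau\,\mathbf 1^\top v,\tag{4.3}$$

and this expression is strictly concave in $\tau$.

The vector $|x|$ is also a ground state. If its support split into two nonadjacent parts, (4.3) would have an interior minimum. So the support $I$ is an arc or the whole cycle. Adjacent entries of opposite sign would give $F(|x|)<F(x)$, so we may take $x\ge0$. Then $Gx=-\nu\mathbf 1$ on $I$. Summing this equation gives

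$$\nu m\le\lambda\|x\|_1\le\lambda\sqrt m.\tag{4.4}$$

(i) Let $m\ge2$. Minimality gives $G\succeq0$ on $x^\perp$, so $\lambda$ is at most the second eigenvalue of $K_I$. For an arc and for the whole cycle, that eigenvalue is less than $4\pi^2/m^2$. By (4.4), $\nu m^{5/2}<4\pi^2$, and (4.1) gives $m<n/r$. In all cases at least two sites lie outside $I$.

(ii) Let $J\supseteq I$ be a proper arc on which $(K_J-\lambda)x=-\nu\mathbf 1$. We claim that $x$ is symmetric about the midpoint of $J$. Otherwise, write $x=x(\tau_0)$, where $u$ and $v$ are its normalized even and odd parts. They satisfy

$$(K_J-\lambda)v=0,\qquad\sqrt{1-\tau_0}\,(K_J-\lambda)u=-\nu\mathbf 1,\qquad\mathbf 1^\top v=0 .$$

These identities show that the derivative of (4.3) vanishes at $\tau_0$. Moreover, $x(\tau)\ge0$ for $0\le\tau\le\tau_0$. Strict concavity contradicts minimality, and the claim follows.

Taking $J=I$ gives $x_1=x_m$. Outside $I$, the only nonzero entries of $y$ are $y_0=y_p=x_1$. If $x_1=\nu$, the claim applies to $J=I\cup\{0\}$, on which $x$ is not symmetric. Hence $x_1<\nu$.

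(iii) Pairing $Gx=-\nu\mathbf 1$ with $v_1$ gives $\lambda>\kappa_1$. If $\lambda=\kappa_2$, use (4.3) with $u=x$ and $v=v_2$. The derivative vanishes at $0$, and $x(\tau)\ge0$ for small $\tau$, which again contradicts minimality. So $\lambda<\kappa_2$, and $G$ is invertible with exactly one negative eigenvalue.

Let $c_j=\mathbf 1^\top v_j$. Then $c_j=0$ for even $j$, and $c_j=\sqrt{2/p}\cot(\pi j/2p)\le c_1/j$ for odd $j$. An index $j\ge3$ occurs only when $p\ge4$, and then

$$\kappa_j-\lambda>\kappa_3-\kappa_2\ge\kappa_2-\kappa_1>\lambda-\kappa_1 .$$

The weights $\vartheta_j=\langle x,v_j\rangle^2=\nu^2c_j^2/(\kappa_j-\lambda)^2$ sum to one. They satisfy $\sum_{j\ge3}\vartheta_j\le(\pi^2/8-1)\vartheta_1\le\vartheta_1/4$, so $\vartheta_1\ge\frac45$. Therefore

$$\langle x,G^{-1}x\rangle\le\frac{-\vartheta_1+\sum_{j\ge3}\vartheta_j}{\lambda-\kappa_1}\le-\frac3{5\lambda}.$$

The decomposition $\mathbb R^I=x^\perp\oplus\mathbb R\,G^{-1}x$ is $G$-orthogonal. By Sylvester's law of inertia, $G\succ0$ on $x^\perp$. Consequently $\langle\zeta,G\zeta\rangle\ge\langle x,\zeta\rangle^2/\langle x,G^{-1}x\rangle$, which gives (4.2). ∎

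**Theorem 4.2.** *Assume (4.1). The global minimizers of (1.1) are exactly the matrices whose columns are ground states with disjoint supports. At each of them, the multiplier set has dimension $r(r-1)/2$. It contains a strictly complementary multiplier at which the M-SSOSC and manifold strong variational sufficiency hold.*

*Proof.* By Lemma 4.1(i), $r$ disjoint translates of a ground state fit on the cycle. Hence a feasible matrix is optimal exactly when all its columns are ground states. Orthogonal vectors that each have one sign have disjoint supports.

The multipliers of the individual columns form a strictly complementary multiplier $\bar Y$, with $S=n^2\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Every tangent vector satisfies $\xi_j\perp x_j$, so Lemma 4.1(iii) gives the M-SSOSC. By Finsler's lemma, the form in Proposition 2.3(ii) is positive definite for large $\rho$.

Every multiplier has $S_{jj}=n^2\lambda_j$. Conversely, let $B$ be small and symmetric with zero diagonal. Then $\bar XB$ vanishes on the support of $\bar X$, so $\bar Y+\bar XB$ is a multiplier. This gives the dimension. ∎

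*Remark 4.3.* On the interval $[0,50]$ used in [15], with weight $0.1$, condition (4.1) holds once $n\ge0.025\,r^5$. At $n=1000$ this includes $2\le r\le8$. It does not include the value $r=20$ of [15, Table 1].

## 5. The level for separated modes

We continue to assume (4.1). The width of the continuous profile, measured in grid cells, is

$$t=\Big(\frac{32\pi^4}{3\nu^2}\Big)^{1/5}=\Big(\frac{32\pi^4}{3\beta^2}\Big)^{1/5}n=\Big(\frac{32\pi^4}{3\mu^2}\Big)^{1/5}n^{4/5}.\tag{5.1}$$

By (4.1), $t<n/2$. In this section $t$ exceeds a large absolute constant. Implied constants are absolute unless stated otherwise.

### 5.1. The ground state profile

Since $x_1<\nu<1$, a ground state has $m\ge2$. Write $\lambda=2-2\cos\omega$ with $\pi/p<\omega<2\pi/p$, and define $w,\delta,\alpha$ by

$$w=\frac{2\pi}\omega=p+\delta,\qquad\alpha=\frac{\omega\delta}2=\pi-\frac{\omega p}2 .$$

The solution of $Gx=-\nu\mathbf 1$ is

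$$x_i=\frac\nu\lambda\Big(1+\frac{\cos\omega(i-p/2)}{\cos\alpha}\Big),\qquad0\le i\le p.\tag{5.2}$$

By the three-term recurrence, the right side of (5.2) at $i=-1$ equals $\nu-x_1>0$. This means $\sin(\omega(p+1)/2)<0$. Hence $0<\delta<1$. We call $\delta$ the *offset* of $x$.

**Lemma 5.1.** *There are numbers $t_p=p+\frac{\pi^2}{6p}+O(p^{-2})$, independent of $n$ and $r$, such that a ground state with $p-1$ nonzero entries exists exactly when $t_p\le t\le t_{p+1}$. Its offset is $\delta=t-p+O(1/p)$. On this interval, $\delta$ increases continuously from $\frac{\pi^2}{30p}+O(p^{-2})$ to $1-O(1/p)$.*

*Proof.* For large $p$ and any $\delta\in[0,1]$, formula (5.2) defines a nonnegative unit vector for exactly one $\nu>0$. We call this family *branch $p$*. With half weights at the two endpoints, $\sum_{i=0}^p\cos u(i-p/2)=\sin(up/2)\cot(u/2)$. Using this for $u=\omega$ and $u=2\omega$ gives

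$$\frac{\lambda^2}{\nu^2}=\frac{3p}2+\frac p2\tan^2\alpha+\Big(2\cot\frac\omega2-\cot\omega\Big)\tan\alpha,\qquad\|x\|_1=\frac\nu\lambda\Big(p+\tan\alpha\cot\frac\omega2\Big).\tag{5.3}$$

Taylor expansion yields

$$\frac{\lambda^2}{\nu^2}=\frac{3w}2\Big(1+\frac{\pi^2\delta^2}{3w^2}+O(w^{-3})\Big),\qquad\lambda=\frac{4\pi^2}{w^2}\Big(1-\frac{\pi^2}{3w^2}+O(w^{-4})\Big),$$

and therefore

$$t=p+\delta+\frac{\pi^2(2+\delta^2)}{15p}+O(p^{-2}),\qquad\|x\|_1=\sqrt{\frac{2t}3}\Big(1-\frac{\pi^2(1+3\delta^2)}{15p^2}+O(p^{-3})\Big).\tag{5.4}$$

The ratio $t/w$ is analytic in $(\delta,1/w)$, so the first expansion may be differentiated. It gives $dt/d\delta=1+O(1/p)$. Thus each branch is parametrized by $t$, or by $\nu$, and only consecutive branches overlap. Every ground state lies on a branch, so it remains to compare energies on an overlap.

Let $e_p(\nu)$ be the value of $F$ on branch $p$. From $Gx=-\nu\mathbf 1$ and $\|x\|=1$ we get

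$$e_p=\tfrac12(\lambda+\nu\|x\|_1),\qquad e_p'=\|x\|_1 .$$

Branches $p-1$ and $p$ overlap on an interval $[\nu_1,\nu_0]$. Here $\nu_0$ corresponds to $\delta=0$ on branch $p$, and $\nu_1$ to $\delta=1$ on branch $p-1$. Up to $O(p^{-2})$, the values of $t$ at these points are $p+\frac{2\pi^2}{15p}$ and $p+\frac{3\pi^2}{15p}$.

These two endpoint profiles both have $\omega=2\pi/p$, and hence the same $\lambda$. By (5.3), both satisfy $\|x\|_1=p\nu/\lambda$. This gives the exact identity

$$e_p(\nu_0)-e_{p-1}(\nu_1)=\tfrac12(\nu_0-\nu_1)\big(e_p'(\nu_0)+e_{p-1}'(\nu_1)\big).\tag{5.5}$$

Put $g=e_p-e_{p-1}$ and $\ell=\sqrt{2p/3}$. On the overlap the two offsets are $O(1/p)$ and $1-O(1/p)$, and $\nu_0/\nu_1=1+O(p^{-2})$. By (5.4), up to errors $O(\ell p^{-3})$, the functions $e_p'$ and $e_{p-1}'$ are affine in $\nu$ with a common slope. Their difference is

$$g'=\frac{\pi^2\ell}{5p^2}\big(1+O(1/p)\big).$$

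By (5.5) and the common slope,

$$g(\nu_0)+g(\nu_1)=\int_{\nu_1}^{\nu_0}\big[e_p'(\nu_0)-e_p'(\nu)+e_{p-1}'(\nu_1)-e_{p-1}'(\nu)\big]\,d\nu=(\nu_0-\nu_1)\,O(\ell p^{-3}).$$

So $g$ is increasing and vanishes at relative position $\frac12+O(1/p)$ in the overlap. The value of $t$ at this zero is $t_p=p+\frac{\pi^2}{6p}+O(p^{-2})$. Branch $p$ has the lower energy for larger $t$. The assertions about $\delta$ follow from (5.4), since $\frac16-\frac2{15}=\frac1{30}$. ∎

### 5.2. An asymptotic formula for the level

**Theorem 5.2.** *Assume (4.1) and let $t$ be large. Let $\bar X$ be a global minimizer of (1.1), and let $\delta$ be the smallest offset of its columns. Then $\underline\rho(\bar X)$ and $\overline\rho(\bar X)$ both equal*

$$\big(1+O(1/t)\big)\,\frac{4n^2}{\delta(2+\delta)} .$$

*Proof.* Fix one column $x$, placed as in (5.2). Let $Z$ be its zero set, and for now let $\delta$ denote its own offset. Define $G_\sigma=K-\lambda+\sigma P_Z$ and

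$$q=\frac{\sin\alpha}{\sin(\alpha+\omega)},\qquad\Lambda=q+\frac1q-2\cos\omega=\frac{\sin^2\omega}{\sin\alpha\,\sin(\alpha+\omega)}=\frac{4+O(p^{-2})}{\delta(2+\delta)} .$$

For large $p$ we have $q\le\frac12$ and $\Lambda\ge1$. Lemma 4.1(i) gives $n\ge2p-1$. The reflection $i\mapsto p-i$ fixes $x$ and commutes with $G_\sigma$, so even and odd vectors can be treated separately.

*Step 1: odd vectors.* Put $b=\sin\alpha$. Let $v$ be the odd vector on the cycle given by

$$v_i=\sin\omega(i-p/2)\quad(p/2<i\le p),\qquad v_i=bq^{\,i-p}\quad(p\le i<(p+n)/2).$$

By the choice of $q$ and $\Lambda$, the vector $G_\Lambda v$ vanishes on this half-cycle except at its last site. There it is positive and of size $O(b2^{-p/2})$.

In the coordinates of the half-cycle, $G_\Lambda$ acts on odd vectors as a symmetric tridiagonal matrix with off-diagonal entries $-1$. Its lowest eigenvector is positive by the Perron–Frobenius theorem. Pairing that eigenvector with $G_\Lambda v$ shows that $G_\Lambda\succ0$ on odd vectors.

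*Step 2: even vectors.* Let $\xi\perp x$ be even and nonzero, with $\xi_0=\xi_p=a$. Dropping the edges outside $\{0,\dots,p\}$ gives

$$\langle\xi,G_\Lambda\xi\rangle\ge\mathcal B+(\Lambda-\lambda)\|P_Z\xi\|^2,\qquad\mathcal B=\sum_{i=0}^{m}(\xi_{i+1}-\xi_i)^2-\lambda\sum_{i=1}^m\xi_i^2 .$$

On $I$, set $\zeta=\xi-a\mathbf 1+(\lambda a/\nu)x$. Using $Gx=-\nu\mathbf 1$ and (4.4), we find

$$\mathcal B=\langle\zeta,G\zeta\rangle+\lambda a^2\big(\lambda\|x\|_1/\nu-m\big)\ge\langle\zeta,G\zeta\rangle .$$

Also $|\langle x,\zeta\rangle|=|a|(\lambda-\nu\|x\|_1)/\nu\le|a|\lambda/\nu$. By (4.2) and (5.3), $\mathcal B\ge-Ca^2/p$. Since $\|P_Z\xi\|^2\ge2a^2$, the form is positive whenever $P_Z\xi\ne0$. If $P_Z\xi=0$, it is positive by Lemma 4.1(iii).

Hence $G_\Lambda\succ0$ on $x^\perp$. Apply this to every column, with the multiplier constructed in Theorem 4.2. Proposition 2.3(ii) gives $\overline\rho(\bar X)\le n^2\max_j\Lambda_j$.

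*Step 3: arbitrary multipliers.* Let $x=x_j$, and suppose that $(\bar X,\bar X,Y)$ is $n^2\sigma$-stable for some $Y$ and some $\sigma\le\Lambda$. Put $v'=\sum_{i\ne j}\langle v,x_i\rangle x_i$.

The other columns have disjoint supports inside $Z$, and their entries are $O(p^{-1/2})$ by (5.2) and (5.3). As $\|P_Zv\|_1\le4b$, we get $\|v'\|\le Cbp^{-1/2}$.

The vector $v-v'$ is orthogonal to every column of $\bar X$. Placing it in column $j$, with zeros elsewhere, gives a tangent vector. On this vector $Q_S$ involves only $S_{jj}=n^2\lambda$, which is the same for all multipliers. Therefore

$$0\le\langle v-v',G_\Lambda(v-v')\rangle-(\Lambda-\sigma)\|P_Z(v-v')\|^2 .$$

The vector $G_\Lambda v$ is supported at two sites of $Z$ and has norm $O(b2^{-p/2})$. The operator norm of $G_\Lambda$ is at most $5\Lambda$. Hence the first term is at most $C\Lambda b^2/p$. On the other hand, $\|P_Z(v-v')\|\ge\sqrt2\,b-\|v'\|\ge b$. It follows that $\sigma\ge(1-C/p)\Lambda$.

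This holds for every column, so $\underline\rho(\bar X)\ge(1-O(1/t))\,n^2\max_j\Lambda_j$. Proposition 2.3(i) completes the proof. ∎

**Corollary 5.3.** *Let $d=1$ and $r\ge2$.*

(i) *Under (4.1) and for large $t$, every global minimizer satisfies*

$$\Big(\frac43-O(1/t)\Big)n^2\le\underline\rho\le\overline\rho\le\Big(\frac{60}{\pi^2}+O(1/t)\Big)t\,n^2 .$$

*For $t$ just above any $t_p$, all global minimizers attain the upper bound up to a factor $1+O(1/t)$. For $t$ just below $t_p$, they attain the lower bound in the same sense.*

(ii) *Fix $r$. Over a nondegenerate compact interval of $\beta\ge4\pi^2r^{5/2}$, the supremum of $\underline\rho$ at global minimizers is $\Theta(n^3)$. Over a nondegenerate compact interval of $\mu>0$, it is $\Theta(n^{14/5})$. The constants depend on the interval.*

(iii) *Fix $r$, $\mu>0$ and $s\ge\frac43$, and choose any global minimizer for each $n$. The set of $n$ with $\underline\rho>sn^2$ has natural density $\sqrt{1+4/s}-1$. In particular, $\underline\rho/n^2$ is unbounded.*

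*Proof.* Part (i) combines Lemma 5.1 and Theorem 5.2. For (ii), the range of $t$ in (5.1) contains one of the points $t_p$ in its interior once $n$ is large.

In (iii), condition (4.1) holds for all large $n$, and $t$ is a fixed positive multiple of $n^{4/5}$. Such a sequence is uniformly distributed modulo one by Fejér's theorem [7, Chapter 1, Section 2]. By Lemma 5.1, the offsets are then uniformly distributed in $(0,1)$. Finally, $4/(\delta(2+\delta))>s$ is equivalent to $\delta<\sqrt{1+4/s}-1$. ∎

*Remark 5.4.* Raising the penalty does not make the generalized Hessian uniformly positive definite. Place the eigenvector $v_2$ of $K_I$ in the corresponding column of a matrix that is otherwise zero. This is a tangent vector at $\bar X$ that vanishes on $Z(\bar X)$. For every multiplier and every $\rho$, each generalized Hessian of $l^\rho(\cdot,\bar Y)$ at $\bar X$ has Rayleigh quotient

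$$n^2(\kappa_2-\lambda)=\big(8\pi^2+O(1/t)\big)\,\delta\, n^2/t^3$$

on it. The smallest eigenvalue is therefore at most $O(n^{-2/5})$ for fixed $\mu$, and at most $O(1/n)$ for fixed $\beta$ in the range (4.1).

## 6. Conclusion

For periodic free-electron compressed modes with $r\ge2$, the convergence theory based on manifold variational sufficiency cannot be made uniform in the mesh. At fixed $\beta$ and bounded energy, its level grows at least linearly in $n$. The same lower bound applies to the penalty of any convergent run of (1.3). For separated modes in dimension one, the conjectured M-SSOSC holds at all global minimizers, and the level is given asymptotically by (1.5).

The conjecture remains open outside the range (4.1). The order $\beta n$ is shown to be attained only at local minimizers with $d=1$ and $r=3$, and we do not know whether the exponent $3$ in Corollary 3.4(ii) is optimal. Our algorithmic bounds concern local minimizers of the subproblems. They do not cover inexact methods that stop near saddle points of the augmented Lagrangian.
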